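# Fuzzy Histograms: The Optimal Error over All Fuzzy Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the integrated mean squared error of a fuzzy histogram over all fuzzy partitions, allowing the partition to depend on the density and on the sample size $n$. For every bounded density on $\mathbb R^d$, with no smoothness assumption, we find the exact limit of $n^{4/5}$ times the optimal error. For bounded univariate densities, we also find the limit when one partition must serve all translates of the density. Finally, we determine the infimum of the error constant over the membership functions of uniform partitions on the line.

**Keywords:** Fuzzy histogram, Fuzzy partition, Density estimation, Integrated mean squared error.

## 1 Introduction

Waltman, Kaymak, and van den Berg [8] derived the asymptotically optimal integrated mean squared error (IMSE) of a fuzzy histogram (FH). Their theorem concerns a smooth univariate probability density function (pdf) and a uniform partition generated by one fixed membership function (mf). They left the best choice of the mf open. Loquin and Strauss [4] later studied consistency and the optimal bin width of a histogram on a fuzzy partition. For crisp histograms, Kogure [3] went further and optimized over partitions with variable cells.

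This paper solves the corresponding problem for FHs. We find the asymptotic infimum of the IMSE over all fuzzy partitions, for every bounded pdf in every dimension. The partitions that approach it depend on the pdf, so this is an oracle result. On the line, we also find the best constant for partitions that cannot use the location of the pdf, and we answer the question left open in [8].

Section 2 introduces FHs with arbitrary partitions. The theorems are stated and proved in Section 3. Section 4 compares the resulting efficiencies with those of other estimators.

## 2 Fuzzy Histograms

Let $x_1,\dots,x_n$ be a random sample from a bounded pdf $f$ on $\mathbb R^d$. Put $M=\operatorname{ess\,sup}f$ and take a version with $0\le f\le M$. We write $|S|$ for Lebesgue measure, $|\mu|=\int\mu$, and $R(\phi)=\|\phi\|^2=\int\phi^2$.

A *fuzzy partition* $\mathcal P$ is a countable family of measurable mfs $\mu_i\ge0$ with $\sum_i\mu_i=1$ and $0<|\mu_i|<\infty$. Its FH is

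$$\hat f(x)=\frac1n\sum_{j=1}^nK(x,x_j),\qquad K(x,y)=\sum_i\frac{\mu_i(x)\mu_i(y)}{|\mu_i|}.$$

The kernel $K$ is symmetric and satisfies $\int K(x,y)\,dy=1$. Let $\bar f_i=\int f\mu_i/|\mu_i|$ be the *mean* of $f$ on $\mu_i$. Then $\mathrm E\hat f=Tf:=\sum_i\bar f_i\mu_i$, and

$$\mathrm{IMSE}(\mathcal P,f)=\|f-Tf\|^2+\frac{V-\|Tf\|^2}{n},\qquad V=\iint K(x,y)^2f(x)\,dx\,dy. \tag{1}$$

Here $\|Tf\|^2\le M$. Define $V$ in the same way for any subfamily of $\mathcal P$. By Minkowski's inequality, $\sqrt V$ is subadditive over subfamilies. Moreover, every subfamily satisfies

$$V\le\sum_i\bar f_i, \tag{2}$$

because $K(x,y)^2\le\sum_i\mu_i(x)\mu_i(y)^2/|\mu_i|^2$ and $\mu_i^2\le\mu_i$.

A *uniform* partition of $\mathbb R$ has $\mu_i(x)=\mu(x/\Delta-i)$ for $i\in\mathbb Z$, where $\sum_i\mu(z-i)=1$ and $\int z\mu(z)\,dz=0$. Let $\sigma^2=\int z^2\mu(z)\,dz$ be finite, put $v(z)=\sum_i(z-i)^2\mu(z-i)$, and define

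$$\alpha=\int_0^1\Big(\sum_i(z-i)\mu(z-i)\Big)^2dz,\qquad \beta=\int_0^1(\sigma^2+v(z))^2dz,$$

$$\gamma=\int_0^1\!\!\int\Big(\sum_i\mu(z-i)\mu(z'-i)\Big)^2dz'\,dz.$$

The theorem of [8] states that, for smooth $f$ and the best $\Delta$, the IMSE has order $n^{-2/3}$ if $\alpha>0$. If $\alpha=0$, its main term is

$$\tfrac54(\beta^{1/4}\gamma)^{4/5}R(f'')^{1/5}n^{-4/5}. \tag{3}$$

Our proofs do not use that theorem.

Let $\Lambda(z)=\max(1-|z|,0)$. We will need the trapezoidal mfs

$$\mu(z)=\frac1q\sum_{j=0}^{q-1}\Lambda\Big(z-j+\frac{q-1}2\Big),\qquad q=1,2,\dots, \tag{4}$$

which vanish outside $[-q,q]$. For fixed $z$, the weights $(\mu(z-i))_i$ form a distribution with mean $z$. It is the law of a uniform variable on $q$ consecutive integers plus an independent Bernoulli variable, whose parameter $y$ is the fractional part of $z+(q-1)/2$. Hence $\alpha=0$ and $v(z)=(q^2-1)/12+y(1-y)$.

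Also, $\gamma=\sum_k\big(\int\mu(z)\mu(z-k)\,dz\big)^2$. The integrals in this sum form the convolution of $(q-|k|)_+/q^2$ with $(\frac16,\frac23,\frac16)$. It follows that

$$\sigma^2=\frac{q^2+1}{12},\qquad\beta=4\sigma^4+\frac1{180},\qquad\gamma=\frac2{3q}-\frac1{3q^3}+\frac1{6q^4}. \tag{5}$$

In particular, $\sigma\gamma\to27^{-1/2}$ as $q\to\infty$. Finally,

$$\sum_i\int_s^\infty(z-i)\mu(z-i)\,dz=\sigma^2\qquad\text{for all }s, \tag{6}$$

and every term is nonnegative because $\mu$ has mean zero. To verify (6), note that the sum has derivative zero and that its average over a period is $\int z^2\mu(z)\,dz$.

## 3 Statistical Analysis

Define a measure $m$ on $(0,M]$ by $m(I)=|\{x:f(x)\in I\}|$, so that $\int t\,dm(t)=1$. The density of its absolutely continuous part is

$$\rho(t)=-\frac{d}{dt}\,|\{x:f(x)>t\}|.$$

For $\psi\ge0$ in $L^2(m)$, put $J_\psi(t)=\int_{(t,M]}\psi\,dm$ and

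$$\Phi(\psi)=\int\psi^2\,dm+\int_0^Mt\sqrt{\frac{\rho(t)}{27J_\psi(t)}}\;dt,\qquad C(f)=\inf_{\psi\ge0}\Phi(\psi). \tag{7}$$

Integrands containing a positive power of $\rho$ are read as zero where $\rho=0$.

**Theorem 1** *Let $f$ be a bounded pdf on $\mathbb R^d$. Then*

$$\lim_{n\to\infty}n^{4/5}\inf_{\mathcal P}\mathrm{IMSE}(\mathcal P,f)=C(f),$$

*where the infimum is over all fuzzy partitions. The infimum is at most $16Mn^{-4/5}$ for every $n$. The constant $C(f)$ is positive unless $\rho=0$ almost everywhere.*

In particular, $C(f)>0$ for every bounded, continuously differentiable pdf. Indeed, near a point where $\nabla f\ne0$, the image of Lebesgue measure under $f$ is absolutely continuous.

**Theorem 2** *Let $f$ be a bounded pdf on $\mathbb R$, and set $R(f'')=\infty$ if the distributional derivative $f''$ is not in $L^2$. Then*

$$\lim_{n\to\infty}n^{4/5}\inf_{\mathcal P}\sup_{\xi\in\mathbb R}\mathrm{IMSE}(\mathcal P,f(\cdot-\xi))=C_0(f):=\frac56\Big(\frac{R(f'')}{24}\Big)^{1/5}.$$

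*If $R(f'')<\infty$, this limit is attained by uniform partitions with the mfs (4) and $q\to\infty$. In that case also $C(f)\le2^{-4/5}C_0(f)$.*

**Theorem 3** *Every mf with $\sigma^2<\infty$ and $\alpha=0$ that generates a uniform partition of $\mathbb R$ satisfies $\beta^{1/4}\gamma>\sqrt{2/27}$. The mfs (4) approach this bound as $q\to\infty$.*

Theorem 1 is proved in Paragraphs 3.1 to 3.5. Theorems 2 and 3 are proved in Paragraphs 3.6 and 3.7. Throughout, $h=n^{-1/5}$.

### 3.1 The Variational Problem

We first show that $C(f)<\infty$. Put $X(t)=m([t,M])$. Since $m(\{X\le s\})\le s$, we have $\int tX^{-p}\,dm<\infty$ for $0<p<1$. Thus $\psi=tX^{-1/4}$ lies in $L^2(m)$. It satisfies $J_\psi\ge tX^{3/4}$ almost everywhere, so the second term of $\Phi(\psi)$ is finite by the Cauchy–Schwarz inequality.

Weak convergence in $L^2(m)$ implies pointwise convergence of $J_\psi$. By weak compactness and Fatou's lemma, $\Phi$ therefore has a minimizer $\psi_*$. Write

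$$J=J_{\psi_*},\qquad A=\int\psi_*^2\,dm.$$

Then $J>0$ almost everywhere on $\{\rho>0\}$. Differentiating $\Phi(\lambda\psi_*)$ at $\lambda=1$ gives

$$\int_0^Mt\sqrt{\rho/(27J)}\,dt=4A,\qquad C(f)=5A. \tag{8}$$

This proves the positivity statement of Theorem 1.

Put $\Psi(s)=\frac14\int_0^st\sqrt{\rho/27}\,J^{-3/2}dt$. For $\chi\ge0$ in $L^2(m)$, the right derivative of $\Phi(\psi_*+\varepsilon\chi)$ at zero is nonnegative. By monotone convergence and Fubini's theorem, this says that $\int\chi\psi_*\,dm\ge\int\chi\Psi\,dm$. Hence $\psi_*\ge\Psi$ holds $m$-almost everywhere.

Fubini's theorem and (8) also give $\int\psi_*\Psi\,dm=A$. We may therefore take $\psi_*=\Psi$. This function is nondecreasing and locally absolutely continuous on $[0,M)$, with

$$\psi_*(0)=0,\qquad\psi_*'=\tfrac14t\sqrt{\rho/27}\;J^{-3/2}. \tag{9}$$

Both bounds in Theorem 1 use the following decomposition of the range of $f$. Call a compact set $E\subset(0,M)$ *regular* if $\rho$, $J$, and $\psi_*'$ are positive and continuous on $E$ and, uniformly on $E$ as $s\downarrow0$,

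$$\frac{m([t,t+s))}s\to\rho(t),\qquad\frac{\psi_*(t+s)-\psi_*(t)}s\to\psi_*'(t).$$

By the theorems of Lebesgue, Lusin, and Egorov, an increasing sequence of regular sets exhausts $\{\rho>0\}$ up to a null set.

Fix a regular set $E$, a positive continuous function $b$ on $E$, and an integer $L\ge4$. Define *blocks*

$$B_k=[t_k,t_k+Lb_kh),\qquad b_k=b(t_k),$$

where $t_k$ is the smallest point of $E$ not covered by earlier blocks. The blocks are disjoint, cover $E$, and lie within distance $O(h)$ of $E$. Therefore

$$\sum_kg(t_k)|B_k|\to\int_Eg\,dt\qquad\text{for continuous }g:E\to\mathbb R. \tag{10}$$

Let $z_k(t)=(t-t_k)/(b_kh)$. Let $m_k$ be the image of $m|_{B_k}$ under $z_k$, divided by $\rho(t_k)b_kh$. Regularity gives

$$\max_k\sup_{0\le z\le L}|m_k([0,z))-z|\to0. \tag{11}$$

Consequently, the integral of a fixed Lipschitz function against $m_k$ converges to its Lebesgue integral, uniformly in $k$ and over subintervals. The same holds for $m_k\otimes m_k$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $k$ and in the partition.

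### 3.2 A Local Inequality

**Lemma 1** *Every probability measure $\nu$ on $\mathbb R$ with finite variance satisfies*

$$\iint\big[\Lambda(z-z')+(z-z')^2\big]\,d\nu(z)\,d\nu(z')\ge\tfrac56.$$

*Equality requires $\nu$ to be uniform on an interval of length one.*

*Proof.* Center $\nu$ and denote its variance by $s^2$. Let $\iota$ be the indicator of $[-\frac12,\frac12]$, so that $\Lambda=\iota*\iota$. The function $\Lambda*\iota(z)$ equals $\frac34-z^2$ for $|z|\le\frac12$. It equals $\frac34-z^2+\frac32(|z|-\frac12)^2$ for $\frac12\le|z|\le\frac32$, and it vanishes elsewhere. It is thus at least $\frac34-z^2$ everywhere. Hence

$$\iint\Lambda(z-z')\,d\nu\,d\nu=\|\iota*\nu-\Lambda\|^2+2\int\Lambda*\iota\,d\nu-\tfrac23\ge\tfrac56-2s^2.$$

The quadratic term in the lemma contributes $2s^2$. Equality forces $\iota*\nu=\iota*\iota$, and Fourier transformation then shows that $\nu$ has density $\iota$. ∎

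**Lemma 2** *Let $S\subset\mathbb R^d$ have finite measure, let $z:S\to[0,L]$ be measurable, and put $S^\circ=\{1\le z\le L-1\}$. Let $\lambda,p>0$ and $0\le\eta\le5\lambda/6$. Suppose that $G\ge0$ satisfies*

$$G(x,y)\ge\lambda(z(x)-z(y))^2-\eta\ \text{ on }S\times S,\qquad G\ge\lambda-\eta\ \text{ on }S^\circ\times S^c.$$

*Then the kernel of every fuzzy partition satisfies*

$$\int_S\!\int(KG+pK^2)\,dy\,dx\ge\Big(\frac{5\lambda}6-\eta\Big)|S^\circ|-\frac{\lambda^2}{4p}\iint_{S\times S}\Lambda(z(x)-z(y))^2\,dy\,dx.$$

*Proof.* On $S\times S$, use $pK^2\ge\lambda K\Lambda-\lambda^2\Lambda^2/(4p)$. Apply Lemma 1 to the normalized image of each measure $\mu_i1_S\,dx$ under $z$. Summing over $i$ gives

$$\iint_{S\times S}K\,(G+\lambda\Lambda)\ge\Big(\frac{5\lambda}6-\eta\Big)\iint_{S\times S}K.$$

On $S^\circ\times S^c$ we have $KG\ge(5\lambda/6-\eta)K$. The integrals of $K$ over these two sets add up to at least $|S^\circ|$. ∎

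### 3.3 Lower Bound

For $\phi\in L^2$, we have $\|f-Tf\|^2\ge2h^2\langle\phi,f-Tf\rangle-h^4\|\phi\|^2$. Together with (1), this gives

$$n^{4/5}\,\mathrm{IMSE}+Mh+\|\phi\|^2\ge2h^{-2}\langle\phi,f-Tf\rangle+hV. \tag{12}$$

Take $\phi=\psi_*\circ f$, so that $\|\phi\|^2=A$. By the symmetry of $K$, the right side of (12) equals

$$\iint\big[KG+hf(x)K^2\big]\,dy\,dx,\qquad G(x,y)=h^{-2}(\phi(x)-\phi(y))(f(x)-f(y)).$$

Since $\psi_*$ is nondecreasing, $G\ge0$.

Fix a regular set $E$ and use blocks with $b=\sqrt{12J/\rho}$. Apply Lemma 2 with

$$S=f^{-1}(B_k),\qquad z=z_k\circ f,\qquad p=ht_k,\qquad\lambda=\psi_*'(t_k)b_k^2=\frac{2t_k}{\rho(t_k)b_k}.$$

The last equality follows from (9). By regularity, the hypothesis on $S\times S$ holds with $\eta=o(1)$. For $x\in S^\circ$ and $y\notin S$, moving $f(y)$ to the nearest endpoint of $B_k$ does not increase $G$. This gives the second hypothesis.

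By (11) and $\int\Lambda^2=2/3$,

$$|S^\circ|=\rho(t_k)b_kh\,(L-2+o(1)),\qquad\iint_{S\times S}\Lambda^2\le(\rho(t_k)b_kh)^2\big(\tfrac23L+o(1)\big).$$

The points $x\in S$ therefore contribute at least

$$t_kh\Big(\frac53(L-2)-\frac23L-o(1)\Big)=\frac{t_k}{b_k}\,|B_k|\Big(1-\frac{10}{3L}-o(1)\Big).$$

Sum over $k$ and use (10). Then let $L\to\infty$, and let $E$ exhaust $\{\rho>0\}$. Since $t/b=\frac32t\sqrt{\rho/(27J)}$, equation (8) yields

$$\liminf_{n\to\infty}n^{4/5}\inf_{\mathcal P}\mathrm{IMSE}\ge6A-A=C(f).$$

### 3.4 Completion of a Partition

Without smoothness, trapezoidal mfs leave an irregular bias that can be much larger than $h^2$. The next lemma removes it by means of additional mfs with an almost exactly prescribed expectation. These mfs split each value linearly between two neighboring knots, as in dual quantization [5]. The knots are chosen one at a time to control the bias.

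**Lemma 3** *Let $\theta:[0,M]\to[0,1)$ be Borel with $\sup\theta<1$, and put $\omega=(1-\theta)m$. Let $u$ be Lipschitz on $[0,M]$, with $u(0)=0$ and $\frac12\le u'\le\frac32$. Suppose that*

$$\int_{(s,M]}(t-u(t))\,d\omega(t)\ge0\qquad\text{for all }s>0. \tag{13}$$

*For each $\kappa>0$, there are knots $s_1,\dots,s_N\in(0,M]$ and countably many mfs, with finite positive integrals and sum $1-\theta\circ f$, such that*

$$\Big\|\sum_i\bar f_i\mu_i-((1-\theta)u)\circ f\Big\|^2\le7\kappa M,\qquad\sum_i\bar f_i\le2\sum_{i=1}^Ns_i. \tag{14}$$

*Every union $I\subset(0,M]$ of $\ell$ intervals contains at most*

$$\ell+\big(2|I|\,\omega(I)/\kappa\big)^{1/4} \tag{15}$$

*knots.*

*Proof.* **Knots.** For $0\le s'<s\le M$, let $r$ equal $0$ on $[0,s']$ and $1$ on $[s,M]$, and let it be affine in $u$ in between. Define

$$Q(s',s)=(u(s)-u(s'))\int r(1-r)\,d\omega,\qquad P(s',s)=\int(t-u)\,r\,d\omega,\qquad F=Q-P.$$

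Both integrands are bounded by a constant times $t$. Hence $F$ is finite and continuous in $s'\in[0,s)$. The function $r$ is a mixture of indicators of intervals $(s'',M]$, so (13) gives $P\ge0$. Also,

$$Q(s',s)\le\tfrac32\int_{(s',s)}t\,dm. \tag{16}$$

In particular, $\limsup_{s'\uparrow s}F(s',s)\le0$.

Start with $s_1=M$. Given $s_i$, choose $s_{i+1}\in(0,s_i)$ with $F(s_{i+1},s_i)=\kappa i^2$ if this is possible. Otherwise set $N=i$ and $s_{N+1}=0$, and stop. The procedure does stop, because (16) bounds the sum of the numbers $\kappa i^2$ over successful steps by $3/2$.

Attach the index $i$ to $r,Q,P,F$ for the pair $(s_{i+1},s_i)$, and let these quantities vanish for $i=0$. Then $F_i=\kappa i^2$ for $i<N$. The intermediate value theorem gives $F_N\le\kappa N^2$.

Put $c_i=u(s_i)$ and $\Gamma_i=(s_{i+1},s_i)$. For $i<N$,

$$\kappa i^2\le Q_i\le\tfrac14(c_i-c_{i+1})\,\omega(\Gamma_i)\le\tfrac38|\Gamma_i|\,\omega(\Gamma_i).$$

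Suppose that $I$ contains $k$ of these gaps. Taking square roots, summing, and using the Cauchy–Schwarz inequality gives $\sqrt\kappa\,k^2/2\le(\frac38|I|\omega(I))^{1/2}$. Since $I$ contains at most $k+\ell$ knots, (15) follows.

**Membership functions.** For $1\le i\le N$, put

$$H_i=r_i-r_{i-1},\qquad\mu_i=((1-\theta)H_i)\circ f.$$

These mfs have finite integrals, and we discard any whose integral is zero. They satisfy $\sum_ic_i\mu_i=((1-\theta)u)\circ f$. Integration over the gaps adjacent to $s_i$ gives $\int(c_i-u)H_i\,d\omega=Q_i-Q_{i-1}$. Therefore

$$d_i:=\int(c_i-f)\mu_i=F_i-F_{i-1}.$$

For $i<N$ we have $d_i>0$. Whenever $d_i>0$, we have $0<\sqrt{F_i}-\sqrt{F_{i-1}}\le\sqrt\kappa$, and hence

$$d_i^2\le4\kappa F_i\le4\kappa Q_i\le4\kappa(c_i-c_{i+1})|\mu_i|.$$

The last step uses $H_i\ge r_i(1-r_i)$. Since $\sum_i\mu_i\le1$, it follows that

$$\Big\|\sum_{d_i>0}(c_i-\bar f_i)\mu_i\Big\|^2\le\sum_{d_i>0}\frac{d_i^2}{|\mu_i|}\le4\kappa c_1\le6\kappa M. \tag{17}$$

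**The remainder.** The function $1-\theta\circ f-\sum_{i\le N}\mu_i$ takes values in $[0,1]$ and has infinite integral. For large $D$, cut it along concentric spheres into mfs $\pi_1,\pi_2,\dots$, each with integral $D$. The means of $f$ on these mfs sum to at most $1/D$. Their total contribution to $Tf$ thus has squared norm at most $1/D$.

If $d_N<0$, then $\bar f_N>c_N$. In this case replace $\mu_N$ by $\mu_N+\eta\pi_1$ and $\pi_1$ by $(1-\eta)\pi_1$. At $\eta=1$ the new mean $\bar f_N$ is at most $1/D$, which is below $c_N$ for large $D$. Hence some $\eta\in(0,1)$ makes it exactly $c_N$. For this choice, $c_N\eta D\le\int f=1$. The additional term $c_N\eta\pi_1$ therefore has squared norm at most $1/D$.

By (17), the norm in (14) is now at most $\sqrt{6\kappa M}+2/\sqrt D$. Moreover, $\bar f_i\le c_i\le\frac32s_i$ for all $i\le N$. Both inequalities in (14) hold when $D$ is large. ∎

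For $I=(y/2,y]$, we have $|I|\omega(I)\le\int t\,dm=1$. Applying (15) to dyadic intervals gives

$$\sum_{s_i\le a}s_i\le2a\big(1+(2/\kappa)^{1/4}\big)\qquad(0<a\le M). \tag{18}$$

Take $\theta=0$, $u(t)=t$, $\kappa=h^4$, and $a=M$. Then (1), (2), (14), and (18) give a partition with

$$\mathrm{IMSE}\le7Mh^4+4M(h^5+2^{1/4}h^4)\le16Mn^{-4/5}.$$

This is the finite-sample statement of Theorem 1.

### 3.5 Upper Bound

**Parameters.** Fix $\delta\in(0,\frac12)$ with $a:=\delta^{5/4}<M$, and put $\kappa=\delta h^4$. Choose $\tau>0$ with $8\tau(M+1/a)\le\delta^5$, and put $\varepsilon=a\tau/2$. We make four further choices, all independent of $n$.

1. Take a regular set $E\subset[a,M)$ with $\int_{(a,M]\setminus E}\rho\le\tau$.
2. Split $(a,M]$ into two finite unions of intervals, $I_1$ and $I_2$. Require that $|I_1|\le\tau$ and that the singular part of $m$ gives $I_2$ mass at most $\tau$.
3. Take a Lipschitz function $\psi\ge0$, vanishing near zero, with $\|\psi-\psi_*\|_{L^2(m)}\le\delta$ and $J_\psi\ge(1-\delta)J$ on $E$. Such functions exist by density, since $|J_\psi-J|\le a^{-1/2}\|\psi-\psi_*\|_{L^2(m)}$ on $E$.
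4. Take an mf $\mu$ of the form (4) with $\sigma\gamma\le(1+\delta)/\sqrt{27}$.

We use blocks with

$$b=\sqrt{(1-2\delta)J/(\sigma^2\rho)}$$

and a large integer $L$, to be fixed below. Define the weights

$$\chi(z)=\min\big\{1-\varepsilon,\ L^{-1/2}\operatorname{dist}(z,\mathbb R\setminus[q,L-q])\big\}.$$

For large $L$, we have $L^{-1}\sum_i\chi(i)\ge1-2\varepsilon$.

**The main family.** For every block $B_k$ and every integer $i$ with $\chi(i)>0$, put

$$\nu_{ki}(t)=\chi(i)\,\mu(z_k(t)-i).$$

This function vanishes outside $B_k$ and at its endpoints. The main family consists of the mfs $\nu_{ki}\circ f$. By (11), their means are

$$\bar f_{ki}=t_k+b_kh\,(i+o(1)).$$

Different blocks give disjoint supports. By (11), the contribution of block $k$ to $V$ is at most

$$(t_k+o(1))\iint\Big(\sum_i\chi(i)\mu(z-i)\mu(z'-i)\Big)^2dz\,dz'\le(t_k+o(1))L\gamma.$$

Hence (10) and (8) give

$$\limsup_{n\to\infty}hV_{\rm main}\le\gamma\int_E\frac tb\,dt\le\frac{1+\delta}{\sqrt{1-2\delta}}\,4A. \tag{19}$$

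**The correction.** Define

$$\theta=\sum_{k,i}\nu_{ki},\qquad e(t)=\sum_{k,i}\nu_{ki}(t)(t-\bar f_{ki}),\qquad u(t)=t-\frac{h^2\psi(t)-e(t)}{1-\theta(t)}.$$

These functions are Lipschitz, with $\theta\le1-\varepsilon$ and $u(0)=0$. We verify the remaining hypotheses of Lemma 3.

The sum $\sum_i(z-i)\mu(z-i)$ vanishes identically. Also, $\chi$ varies by at most $2qL^{-1/2}$ over the indices active at a given point. Hence $\sum_i\chi(i)(z-i)\mu(z-i)$ and its derivative are bounded by $c_qL^{-1/2}$, where $c_q$ denotes constants depending only on $q$. On $B_k$ we obtain

$$\frac{|e|}{b_kh}+|e'|\le c_qL^{-1/2}+o(1),\qquad|\theta'|\le\frac{c_q}{b_kh}.$$

Therefore $|u'-1|\le c_q\varepsilon^{-2}L^{-1/2}+o(1)$ almost everywhere. We fix $L$ so large that $|u'-1|\le\frac12$ for all large $n$.

The integral in (13) equals

$$h^2J_\psi(s)-\int_{(s,M]}e\,dm.$$

By the definition of $\bar f_{ki}$, the integral of $e$ over each complete block is zero. So (13) holds when $s$ lies outside the blocks. For $s\in B_k$, equations (11) and (6) give

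$$\int_{(s,M]}e\,dm\le\rho(t_k)b_k^2h^2(\sigma^2+o(1))=h^2J(t_k)(1-2\delta+o(1)).$$

Since $m(B_k)=O(h)$, we also have $J_\psi(s)\ge(1-\delta)J(t_k)-O(h)$. Thus (13) holds for all large $n$.

Lemma 3 now completes the main family to a fuzzy partition. The main family contributes $(\theta t-e)\circ f$ to $Tf$, and

$$(\theta t-e)+(1-\theta)u=t-h^2\psi.$$

It follows from (14) that

$$\|f-Tf\|\le h^2\big(\sqrt A+\delta+\sqrt{7M\delta}\big). \tag{20}$$

**Variance of the correction.** By (10) and (11),

$$\sum_k\omega(B_k)\le2\varepsilon\int_E\rho\,dt+o(1)\le\tau+o(1).$$

With choices 1 and 2, this gives $\omega(I_2)\le4\tau$ for large $n$. Also, $\omega(I_1)\le1/a$. By (15) and the choice of $\tau$, each of $I_1$ and $I_2$ contains at most $\delta/h+O(1)$ knots. By (18), the knots in $(0,a]$ sum to at most $3\delta/h+O(1)$. Thus (2) and (14) give

$$\limsup_{n\to\infty}hV_{\rm correction}\le(6+4M)\delta. \tag{21}$$

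Insert (19), (20), and (21) in (1), using the subadditivity of $\sqrt V$. Letting $\delta\to0$ gives

$$\limsup_{n\to\infty}n^{4/5}\inf_{\mathcal P}\mathrm{IMSE}\le A+4A=C(f).$$

This completes the proof of Theorem 1. ∎

### 3.6 Partitions for All Translates

**Lower bound.** Let $\zeta$ be a smooth, even, compactly supported pdf. Put $g=f*\zeta$ and $R_g=R(g'')\in(0,\infty)$. For $b>0$, let

$$\phi=-\frac{2}{R_gb^3}(g*\zeta)''.$$

Then $\phi$ is integrable and $\|\phi\|^2\le4/(R_gb^6)$. Integration by parts gives

$$G(x,y):=2h^{-2}\int\phi(x-\xi)\big(f(x-\xi)-f(y-\xi)\big)\,d\xi=\frac{2W(y-x)}{R_gb^3h^2},$$

where $W(w)=\|g'(\cdot+w)-g'\|^2$. The function $W$ is continuous and is positive away from zero. It has a positive limit at infinity, and $W(w)\sim R_gw^2$ at zero. Hence $G$ satisfies the hypotheses of Lemma 2 on every interval of length $Lbh$, with $z$ the increasing affine map onto $[0,L]$, $\lambda=2/b$, and $\eta=o(1)$.

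Fix $n$ and a partition. Apply (12) to $f(\cdot-\xi)$ and $\phi(\cdot-\xi)$, and integrate over $|\xi|\le Y$. In the inner-product term, replace the restriction $|\xi|\le Y$ by $|x|\le Y$. The error is at most

$$2Mh^{-2}\int|\phi(s)|\min(2|s|,4Y)\,ds,$$

which is $o(Y)$ as $Y\to\infty$. Given $\varepsilon\in(0,1)$, there is also a constant $Y_0$ such that $\int_{-Y}^Yf(x-\xi)\,d\xi\ge1-\varepsilon$ for $|x|\le Y-Y_0$.

Tile this range, apart from a piece of bounded length, by intervals of length $Lbh$. Apply Lemma 2 to each of them with $p=(1-\varepsilon)h$. Dividing by $2Y$ and letting $Y\to\infty$ gives

$$n^{4/5}\sup_\xi\mathrm{IMSE}\ge\frac5{3b}\Big(1-\frac2L\Big)-\frac2{3(1-\varepsilon)b}-\frac4{R_gb^6}-o(1),$$

uniformly in the partition. Let $n\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. With $b^5=24/R_g$, the bound becomes $\frac56(R_g/24)^{1/5}$. As $\zeta$ shrinks to a point mass, $R_g\to R(f'')$ by Plancherel's theorem and Fatou's lemma. This includes the case $R(f'')=\infty$.

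**Upper bound.** Let $R(f'')<\infty$, and use (4) with $\Delta=1$. Since $\int K(x,y)(y-x)\,dy=0$, Taylor's formula gives

$$Tf(x)-f(x)=\int U(x,s)f''(s)\,ds,$$

where $U(x,s)=\int K(x,y)|y-s|\,1\{s\text{ is between }x\text{ and }y\}\,dy$. We have

$$\int U(x,s)\,ds=\frac{\sigma^2+v(x)}2\le\frac{q^2+2}{12}.$$

By symmetry and (6),

$$\int U(x,s)\,dx=\iint_{x<s<y}K(x,y)(y-x)\,dx\,dy=\sigma^2.$$

Schur's test yields $\|Tf-f\|\le(q^2+2)\|f''\|/12$.

Next, $K(\cdot,y)=\sum_ja_j\Lambda(\cdot-j+(q-1)/2)$, where $(a_j)$ is a convex combination of two shifts of $(q-|j|)_+/q^2$. Therefore

$$\int K(x,y)^2\,dx\le\sum_ja_j^2\le\frac{2q^2+1}{3q^3}.$$

After rescaling, every translate of $f$ satisfies

$$\mathrm{IMSE}\le\frac{(q^2+2)^2\Delta^4}{144}R(f'')+\frac{2q^2+1}{3q^3n\Delta}.$$

Taking $q\to\infty$ and $(q\Delta)^5=24/(nR(f''))$ gives the constant $C_0(f)$.

**Comparison of the constants.** If $R(f'')<\infty$, then $f$ is continuously differentiable and vanishes at infinity. By Sard's theorem, almost every $t\in(0,M)$ is a regular value. Such a value has finitely many preimages, and it has at least two. Hence

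$$\rho(t)=\sum_{f(x)=t}\frac1{|f'(x)|},\qquad\frac4{\rho(t)}\le\sum_{f(x)=t}|f'(x)|.$$

By (8) and (9), $6A=\int_0^M(t^2\rho\psi_*'/2)^{1/3}dt$. Using Hölder's inequality, $\int t\rho\,dt\le1$, and a change of variables, we get

$$(6A)^3\le\int_0^M\frac{\psi_*'}{2\rho}\,dt\le\frac18\int\psi_*'(f)\,f'^2\,dx\le\frac18\sqrt{A\,R(f'')}.$$

For the last step, replace $\psi_*'$ by $\min(\psi_*',k)$, integrate by parts, apply the Cauchy–Schwarz inequality, and let $k\to\infty$. It follows that

$$C(f)=5A\le5\cdot12^{-6/5}R(f'')^{1/5}=2^{-4/5}C_0(f).$$

This proves Theorem 2. ∎

### 3.7 Choice of the Membership Function

Let $\mu$ be as in Theorem 3, and put $k(w)=\int\mu(z)\mu(z+w)\,dz$. Since $\int_0^1v=\sigma^2$ and

$$k(w)=\int_0^1\sum_i\mu(z-i)\mu(z+w-i)\,dz,$$

Jensen's inequality gives $\beta\ge4\sigma^4$ and $\gamma\ge R(k)$.

Put $b=\sqrt{12}\,\sigma$. Lemma 1, applied to the pdf $b\mu(b\,\cdot)$, gives $\int k(w)\Lambda(w/b)\,dw\ge2/3$. The Cauchy–Schwarz inequality then gives $R(k)\ge2/(3b)$. Thus $\beta^{1/4}\gamma\ge\sqrt{2/27}$.

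Equality would force $\mu$ to be a uniform density on an interval. In that case $\sum_i(z-i)\mu(z-i)$ is piecewise linear with slope one, which contradicts $\alpha=0$. Finally, (5) shows that the mfs (4) approach the bound. This proves Theorem 3. ∎

## 4 Discussion

Table 1 compares univariate estimators for pdfs with $R(f'')<\infty$. As in [8], the equivalent sample size is the factor by which an estimator's sample must be multiplied to match the main term of the IMSE of the Epanechnikov kernel estimator [1, 7]. For a uniform FH, (3) shows that this factor is $\beta^{1/4}\gamma\cdot5\sqrt5/3$. The two frequency polygon entries and the entry for $q=1$ are from [8].

**Table 1:** Equivalent sample sizes.

| Density estimator | Equivalent sample size |
|---|---|
| Frequency polygon | 1.269 |
| Uniform FH, triangular mf ($q=1$) | 1.089 |
| Frequency polygon of two averaged shifted histograms | 1.078 |
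| Uniform FH, $q=2$ | 1.030 |
| Uniform FH, $q=3$ | 1.020 |
| Infimum over the mfs of uniform FHs | 1.014 |
| Best partition for all translates of $f$ | 1.014 |
| Epanechnikov kernel estimator | 1.000 |
| Best partition for $f$ (oracle) | at most 0.508 |

The FH with the mf (4) updates at most $q+1$ counters per observation. It is a linearly binned and interpolated kernel estimator of the kind studied by Jones [2]. The value 1.014 is the known efficiency of the triangular kernel, which is also the limit of Scott's averaged shifted histogram [6]. Theorem 3 shows that no mf of a uniform partition reaches this value. Theorem 2 shows that nonuniform partitions cannot improve on it if they must serve all translates. The proof of Lemma 1 uses the classical device of linearizing around the candidate optimum. A triple convolution appears in a similar role in White's work on a different autoconvolution problem [9].

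Theorem 1 shows that, for a bounded and continuously differentiable pdf, no sequence of fuzzy partitions has an IMSE of smaller order than $n^{-4/5}$. This holds however smooth the pdf is and however well the partitions are tailored to it. Conversely, this order is achievable for every bounded pdf.

The dimension plays no role because the constructed mfs follow the level sets of $f$. They need not be convex or normal fuzzy sets, and their construction requires knowledge of $f$. Theorem 1 therefore gives the exact limit of what the choice of a partition can achieve. It does not provide a rule for selecting the partition from the sample. Which densities allow such a rule to attain $C(f)$ is not settled here.
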